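# A Short Proof of the Sample Complexity of SGD in Sequence Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arnaboldi, Loureiro, Stephan, Krzakala and Zdeborová showed that one-pass SGD weakly recovers a sequence single-index target from $O(d)$, $O(d\log^2 d)$ or $O(d^{s-1})$ samples, according to whether its sequence information exponent $s$ is $1$, $2$ or at least $3$. Their proof studies an approximating ODE and imports the passage back to SGD from earlier work. We give a short, self-contained proof for the algorithm itself. It uses two conditional moments of a single step, three inequalities of one-variable calculus, and optional stopping. One potential function gives both the upper and the lower bound for every $s$. For $s=2$ the argument also improves the rate to $O(d\log d)$.

---

How many samples does stochastic gradient descent (SGD) need to find a hidden direction in high dimension? For Gaussian single-index models, Ben Arous, Gheissari and Jagannath [BGJ21] showed that the answer is governed by one integer, the information exponent. Motivated by attention layers, Arnaboldi et al. [ALSKZ25] extended this result to inputs made of $L$ tokens. This note gives a simpler proof of their main theorem, Theorem 1, in the formal version of their Appendix C.

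We consider trained models of the form

$$f_w(X)=f(Xw),\qquad X\in\mathbb R^{L\times d},\quad w\in\mathbb S^{d-1},\quad f:\mathbb R^L\to\mathbb R^k. \tag{1}$$

Tied attention with reduction map $R$ and no positional encoding is the case $f(z)=R[\operatorname{softmax}(zz^\top)]$. The *tied network*, for which the proof in [ALSKZ25] is written, is the case $f(z)=\sigma\big(\sum_l z_l/\sqrt L\big)$. Training uses the squared loss and a fresh sample at each step:

$$w_{t+1}=\frac{w_t+\gamma G_t}{\|w_t+\gamma G_t\|},\qquad G_t=-\nabla_w\|y_t-f_w(X_t)\|^2\Big|_{w=w_t}. \tag{2}$$

If the denominator vanishes, we set $w_{t+1}=w_t$.

**Assumption 1 (Data distribution).** The matrices $X_t$ are independent of each other and of $w_0$, with i.i.d. $\mathcal N(0,1)$ entries. The labels are $y_t=g(X_tw_\star)$, where $w_\star\in\mathbb S^{d-1}$ and $g:\mathbb R^L\to\mathbb R^k$. The functions $f$ and $g$ do not depend on $d$.

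**Main results —**

- We prove upper and lower bounds on the weak recovery time directly for the iteration (2), with no gradient flow approximation. They apply to softmax attention and to vector outputs, as well as to the tied network.
- The proof never compares the trajectory with a deterministic one. It needs no truncation, no bound on accumulated noise, and no Grönwall or Bihari–LaSalle lemma. The three regimes come from evaluating the integral $\int x^{1-s}\,dx$.
- For exponent $2$ we allow a learning rate of order $1/d$, which removes one logarithm from the sample complexity.

**Further related works —** The probabilistic part of [ALSKZ25] is quoted from [BGJ21] and [ADKPS24]. The method of [BGJ21] writes the overlap as a sum of drift, martingale and normalization terms. It bounds the last two over the whole run, and then solves the resulting difference inequality in each regime. Variants appear in [DNGL23] and in [BPZ23], which obtains the same three rates. Ren and Lee [RL24] simplify the method into general lemmas showing that SGD tracks its population counterpart. Recent analyses of related models [RH26, Bru26] also rely on martingale concentration. The rate $d\log d$ was known for phase retrieval [TV23], and lower bounds for unnormalized SGD are given in [BS26].

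Our tools are classical. Testing a process against a function of its state, using two conditional moments, is Lamperti's method [Lam60]. Integrating the reciprocal of the drift to obtain a potential is the idea of the variable drift theorem [MRC09, Joh10]. The second half of Lemma 4 is a form of the Dubins–Savage inequality [DS65]; see also [Haj14]. The contribution here is to show that these tools, together with the identity (8), are enough for the whole theorem. We prove every form of them that we use.

## 1 Setting and definitions

We write $\|\cdot\|$ for the Euclidean (or Frobenius) norm, and $\|Y\|_p=(\mathbb E\|Y\|^p)^{1/p}$ for a random $Y$. Our weights have unit norm. The main text of [ALSKZ25] uses weights of norm $\sqrt d$ and entries of variance $1/d$, which only multiplies $\gamma$ by $d$.

Given $w$ and a fresh sample, let $G$ be the negative gradient in (2), and set

$$m=\langle w,w_\star\rangle,\qquad z=Xw,\qquad z_\star=Xw_\star,\qquad G_w=\langle G,w\rangle,\qquad G_\star=\langle G,w_\star\rangle .$$

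The pairs $(z_l,z_{\star,l})$ are independent, and each consists of two standard Gaussians with correlation $m$.

**Assumption 2 (Moments).** The function $f$ is locally Lipschitz, and $f,\nabla f,g$ are square integrable for the Gaussian measure. There is a constant $K$ such that, for all $d$ and $w$,

$$\mathbb E\,G_w^2\le K^2,\qquad \mathbb E\,G_\star^2\le K^2,\qquad \mathbb E\|G\|^4\le K^4d^2. \tag{3}$$

This is the counterpart of Assumption B in [BGJ21], which asks for more than four moments. It holds whenever $g$ and $\nabla f$ grow at most polynomially (Appendix A.2). In particular, $f$ may be a ReLU tied network, or softmax attention with a Lipschitz reduction map.

**Escaping mediocrity —** A random start has overlap of order $d^{-1/2}$. We measure the time needed to make the overlap macroscopic. As in Appendix C of [ALSKZ25], $w_0$ is uniform on the sphere conditioned on $m_0>0$.

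**Definition 1 (Weak recovery).** For $\eta\in(0,1)$, let $T_\eta=\min\{t\ge0:|m_t|\ge\eta\}$, where $m_t=\langle w_t,w_\star\rangle$.

## 2 The sample complexity of SGD

Let $\hat f_\alpha,\hat g_\alpha\in\mathbb R^k$, for $\alpha\in\mathbb N^L$, be the coefficients of $f$ and $g$ in the orthonormal Hermite basis (Appendix A.1). Write $|\alpha|=\sum_l\alpha_l$ and

$$a_j=\sum_{|\alpha|=j}\langle\hat f_\alpha,\hat g_\alpha\rangle .$$

**Definition 2 (Sequence information exponent, [ALSKZ25]).** The exponent of $g$ is $s=\min\{|\alpha|\ge1:\hat g_\alpha\ne0\}$.

**Assumption 3 (Rich Hermite expansion).** The constant $a:=s\,a_s$ is positive.

This holds, for example, when $f=g$. For the tied network it is the non-degeneracy and sign condition used in [ALSKZ25], as Section 3 shows.

The relevant scales are

$$\Lambda=\begin{cases}1& s=1\\ \log d& s=2\\ d^{s/2-1}& s\ge3\end{cases},\qquad D=d^{\max(1,s/2)},\qquad \tau=\frac{\Lambda}{a},\qquad \gamma_c=\frac{a}{K^2D}. \tag{4}$$

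**Theorem 1.** *Under Assumptions 1–3 there is $\eta_0>0$, depending only on $f$ and $g$, with the following property. For $\eta\in(0,\eta_0]$ and $\delta\in(0,1)$ there are positive constants $c,C,d_0$, depending only on $(s,\eta,\delta)$, such that for all $d\ge d_0$:*

*(i) If $0<\gamma\le c\gamma_c$, then with probability at least $1-\delta$,*
$$T_\eta\le C\,\frac{\tau}{\gamma}.$$

*(ii) If $0<\gamma\le 1/(K\sqrt d)$, then with probability at least $1-\delta$,*
$$T_\eta\ge \frac{c}{1+\gamma/\gamma_c}\,\frac{\tau}{\gamma}.$$

*In particular, for $\gamma=c\gamma_c$, with probability at least $1-2\delta$,*

$$T_\eta\asymp\frac{K^2}{a^2}\cdot\begin{cases}d& s=1\\ d\log d& s=2\\ d^{s-1}& s\ge3.\end{cases}$$

The proof is in Appendix B.

**Recovering the original statement —** The formal version in Appendix C of [ALSKZ25] makes three claims. They are phrased through an ODE hitting time, which is computed there to be of order $\tau$. Theorem 1 contains all three.

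- *Upper bound.* Since $d\Lambda\ge D$, the rate $\gamma=c/(K^2d\tau)$ is allowed in (i). It gives $T_\eta\lesssim K^2d\tau^2$, that is, $O(d)$, $O(d\log^2d)$ or $O(d^{s-1})$.
- *Smaller learning rates.* For all smaller $\gamma$, (i) and (ii) give $T_\eta\asymp\tau/\gamma$.
- *Lower bound.* Let $1\le n\lesssim K^2d\tau^2$ and $K\gamma\le(dn)^{-1/2}$. Then $\tau/\gamma\gtrsim n$ and $\tau\gamma_c/\gamma^2\ge n$, so (ii) gives $T_\eta\gtrsim n$.

**Signs and variants —** Replacing $w_\star$ by $-w_\star$ and $g(z)$ by $g(-z)$ reverses $m$ and multiplies $a$ by $(-1)^s$. For even $s$, the conditioning on $m_0>0$ can therefore be dropped. Appendix B uses only the moment bounds (3) and the drift bounds (6). So it also covers $a<0$ with the sign of the step reversed, as in [ALSKZ25]. It covers the projected gradient $G-G_ww$ as well, with $2K$ in place of $K$.

**Idea of the proof —** Near the equator, one step increases $m$ by about $a\gamma m^{s-1}$ on average. If $U'(m)=m^{1-s}$, then $U(m_t)$ increases by about $a\gamma$ per step wherever $m_t$ is, so $U$ acts as a clock. Cut off at a level $r\asymp d^{-1/2}$, this clock has a range of order $\Lambda$, and crossing that range takes about $\Lambda/(a\gamma)$ steps. For the upper bound we also need $m_t$ to stay above $r$. This follows because $r/m_t$, capped at $1$, is a supermartingale.

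## 3 The role of the sequence length

The length $L$ enters Theorem 1 only through $a$, $K$ and $\eta_0$. For the tied network the constant $a$ is explicit. Write $\sigma=\sum_jc_j(\sigma)\mathrm{He}_j$, and let $C_s(g)=\frac1{s!}\mathbb E[g\,\mathcal H_s]$, where $\mathcal H_s$ is the Hermite tensor of order $s$. With $u=\mathbf 1/\sqrt L$, the degree $s$ component of $f$ is $c_s(\sigma)\mathrm{He}_s(\langle u,z\rangle)=c_s(\sigma)\langle\mathcal H_s(z),u^{\otimes s}\rangle$. Hence

$$a=s\cdot s!\;c_s(\sigma)\,L^{-s/2}\,\big\langle C_s(g),\mathbf 1^{\otimes s}\big\rangle .$$

The factor $a^{-2}$ in Theorem 1 thus gives the same dependence on $\langle C_s(g),\mathbf 1^{\otimes s}\rangle$ as the tied dynamics in [ALSKZ25]. Their comparison with untied networks and their study of positional encodings are separate results, which we do not treat.

## Appendix A. Mathematical preliminaries

### A.1 Hermite polynomials

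The polynomials $h_\alpha(z)=\prod_l\mathrm{He}_{\alpha_l}(z_l)/\sqrt{\alpha_l!}$ form an orthonormal basis of the Gaussian $L^2$ space on $\mathbb R^L$. We set $\hat f_\alpha=\mathbb E[f(z)h_\alpha(z)]$. Expanding the identity $\mathbb E\big[e^{\langle u,z\rangle-\|u\|^2/2}\,e^{\langle v,z_\star\rangle-\|v\|^2/2}\big]=e^{m\langle u,v\rangle}$ in powers of $u$ and $v$ gives $\mathbb E[h_\alpha(z)h_\beta(z_\star)]=m^{|\alpha|}\mathbf 1_{\alpha=\beta}$. On the sphere, the population risk is therefore

$$\mathbb E\|g(z_\star)-f(z)\|^2=\text{const}-2\sum_{j\ge s}a_jm^j, \tag{5}$$

and $\sum_j|a_j|<\infty$ by Cauchy–Schwarz.

### A.2 Moments of the gradient

By the chain rule, almost surely $G=X^\top\xi$ with $\xi=2\nabla f(z)^\top(g(z_\star)-f(z))$. Here $\nabla f$ is the $k\times L$ Jacobian.

Suppose that $g$ and $\nabla f$ grow at most polynomially. Then $\|\xi\|_8$ is bounded uniformly in $d$ and $w$. For every unit vector $v$ we have $Xv\sim\mathcal N(0,I_L)$, so $\|\langle G,v\rangle\|_4\le\|\xi\|_8\|Xv\|_8\le K$ for some constant $K$. This gives the first two bounds in (3). The third follows from $\|\sum_iG_i^2\|_2\le\sum_i\|G_i\|_4^2\le K^2d$, where the $G_i$ are the coordinates of $G$.

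### A.3 The population drift

**Lemma 1.** *For $|m|<1$,*
$$b(m):=\mathbb E[G_\star-mG_w]=2(1-m^2)\sum_{j\ge s}j\,a_j\,m^{j-1}.$$
*Consequently there is $\eta_0\in(0,1)$, depending only on $f$ and $g$, such that*
$$a\le \frac{b(m)}{m^{s-1}}\le 3a\qquad\text{for }0<|m|\le\eta_0. \tag{6}$$

*Proof.* If $f$ and $g$ are polynomials, differentiate (5) in the tangent direction $w_\star-mw$, along which $m$ has derivative $1-m^2$. This gives the formula.

In general, apply this to the Hermite partial sums of $f$ and $g$. They converge in $L^2$. So do the Jacobians of the partial sums of $f$, which are partial sums of $\nabla f$ by Gaussian integration by parts. Now
$$\mathbb E[G_\star-mG_w]=2\,\mathbb E\big\langle g(z_\star)-f(z),\ \nabla f(z)(z_\star-mz)\big\rangle .$$
The vector $z_\star-mz\sim\mathcal N(0,(1-m^2)I_L)$ is independent of $z$, so $\|\nabla f(z)(z_\star-mz)\|_2\le\|\nabla f(z)\|_2$. The expression is thus continuous in $(f,\nabla f,g)$ for the $L^2$ norm, and the formula passes to the limit.

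Finally, $b(m)/m^{s-1}\to2a$ as $m\to0$, which gives (6). ∎

## Appendix B. Proofs

Throughout, $\kappa=K\gamma$, and $\mathbb E_t$ denotes expectation given the history up to time $t$. By (4),
$$\kappa^2D=a\gamma\cdot\frac{\gamma}{\gamma_c}. \tag{7}$$

### B.1 One step of the overlap

**Lemma 2.** *Assume $\kappa\sqrt d\le1$. Take one step of (2) from a point with overlap $m\in(-1,1)$. Let $m'$ be the new overlap and $\Delta=m'-m$. Then*
$$\|\Delta\|_2\le\kappa\,(2+\kappa d|m|),\qquad |\mathbb E\Delta-\gamma b(m)|\le\kappa^2\big(d|m|+2\sqrt d\big).$$

*Proof.* Write $N=\|w+\gamma G\|=1+\gamma G_w+\rho$. The bounds $\langle w,w+\gamma G\rangle\le N\le(1+N^2)/2$ say that $0\le\rho\le\gamma^2\|G\|^2/2$. In particular $\|\rho\|_2\le\kappa^2d/2$ by (3).

The update reads $Nm'=m+\gamma G_\star$, which rearranges to
$$(1+\rho)\Delta=\gamma(G_\star-m'G_w)-\rho m. \tag{8}$$
Since $\rho\ge0$ and $|m'|\le1$, we get $|\Delta|\le\gamma|G_\star|+\gamma|G_w|+\rho|m|$. Hence $\|\Delta\|_2\le2\kappa+\kappa^2d|m|/2$, which proves the first bound.

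The identity (8) can also be written as
$$\Delta=\gamma(G_\star-mG_w)-\rho m-(N-1)\Delta .$$
Here $|N-1|\le\gamma\|G\|$, so $\|N-1\|_2\le\kappa\sqrt d\le1$. Taking expectations and using Cauchy–Schwarz,
$$|\mathbb E\Delta-\gamma b(m)|\le\tfrac12\kappa^2d|m|+\kappa\sqrt d\,\big(2\kappa+\tfrac12\kappa^2d|m|\big)\le\kappa^2\big(d|m|+2\sqrt d\big).\qquad∎$$

### B.2 A clock for the overlap

For a cutoff $r>0$, define
$$U(x)=\frac12\int_0^{x^2}\max(v,r^2)^{-s/2}\,dv .$$
This function is nonnegative and increasing in $|x|$. For $x\ge r$ we have $U'(x)=x^{1-s}$ and $U(x)=\frac12r^{2-s}+\int_r^xu^{1-s}\,du$. If $r$ is a fixed multiple of $d^{-1/2}$ and $d$ is large, it follows that
$$U(\eta)\asymp U(1)\asymp\Lambda, \tag{9}$$
with constants depending only on $s$, $\eta$ and $r\sqrt d$.

**Lemma 3.** *For all real $x$ and $y$,*
$$U'(x)(y-x)-\frac{s}{2r^s}(y-x)^2\ \le\ U(y)-U(x)\ \le\ \frac{y^2-x^2}{2\max(|x|,r)^s}.$$

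*Proof.* The derivative $U'(x)=x\max(|x|,r)^{-s}$ is continuous and piecewise smooth, with $U''\ge-sr^{-s}$. This gives the left inequality. The right one holds because $U$ is a concave function of $x^2$. ∎

**Lemma 4.** *Let $0<r<\eta$ and $\mu>0$. Let $(m_t)$ be an adapted process in $[-1,1]$, started at a fixed $m_0>r$, with increments $\Delta_t=m_{t+1}-m_t$. Let $S=\min\{t:m_t\notin(r,\eta)\}$, and suppose that on $\{t<S\}$,*
$$\mathbb E_t\Delta_t\ge\mu\,m_t^{s-1},\qquad \mathbb E_t\Delta_t^2\le\mu r^s/s. \tag{10}$$
*Then $\mathbb E S\le2U(1)/\mu$ and $\mathbb P(m_S\le r)\le r/m_0$.*

*Proof.* On $\{t<S\}$, the left inequality of Lemma 3 and (10) give
$$\mathbb E_t[U(m_{t+1})-U(m_t)]\ge\mu-\mu/2 .$$
Summing over $t<n$ yields $\frac\mu2\,\mathbb E[n\wedge S]\le\mathbb E\,U(m_{n\wedge S})\le U(1)$. Letting $n\to\infty$ proves the first claim.

For the second, let $\psi(y)=r/\max(y,r)$. For $x>r$ and all real $y$,
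$$\psi(y)\le q(y):=\frac rx+\frac{(y-x)^2-r(y-x)}{x^2}.$$
Indeed, if $y\ge r$ then $q(y)-\psi(y)=(1-r/y)(y-x)^2/x^2\ge0$. If $y<r$ then $q(y)\ge q(r)=1$, because $q$ decreases on $(-\infty,x]$.

By (10), $\mathbb E_t\Delta_t^2\le r\,\mathbb E_t\Delta_t$ on $\{t<S\}$. Taking $x=m_t$ and $y=m_{t+1}$ shows that $\psi(m_{t\wedge S})$ is a bounded supermartingale. Since $S$ is almost surely finite, $\mathbb P(m_S\le r)\le\mathbb E\,\psi(m_S)\le r/m_0$. ∎

### B.3 Hitting time: the upper bound

Set
$$\varepsilon=\frac{\delta^2}9,\qquad r=\frac{\varepsilon}{\sqrt d},\qquad \mu=\frac{a\gamma}2,\qquad c=\min\Big(\frac{\varepsilon^s}{18s},\ \frac{\eta^{s-1}}2\Big),$$
and let $\gamma\le c\gamma_c$. By (6) and (3), $a\eta^{s-1}\le b(\eta)\le2K$. Together with (7), the choice of $c$ therefore ensures
$$\kappa d\le ca/K\le1,\qquad 9\kappa^2D\,\varepsilon^{-s}\le\mu/s .$$

We check (10) at a point with $r<m<\eta$. Use $m\le1$ if $s=1$, and $m^{2-s}\le r^{2-s}$ if $s\ge2$. In both cases,
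$$dm+2\sqrt d\le 3dm/\varepsilon\le3D\,\varepsilon^{-s}m^{s-1}.$$
Lemma 2 and (6) now give
$$\mathbb E\Delta\ge\big(2\mu-3\kappa^2D\varepsilon^{-s}\big)m^{s-1}\ge\mu\,m^{s-1},\qquad \mathbb E\Delta^2\le9\kappa^2\le\frac{\mu\,\varepsilon^s}{sD}\le\frac{\mu r^s}{s}.$$
So Lemma 4 applies conditionally on $w_0$, whenever $m_0>r$.

As $d\to\infty$, $\sqrt d\,m_0$ converges in law to $|\mathcal N(0,1)|$, whose density is less than $1$. For large $d$, we thus have $m_0>\delta/(3\sqrt d)=3r/\delta$ except with probability at most $\delta/3$. Given such a start, Lemma 4 and Markov's inequality give
$$\mathbb P(m_S\le r)\le\frac\delta3,\qquad \mathbb P\Big(S>\frac{6\,U(1)}{\delta\mu}\Big)\le\frac\delta3 .$$
Outside these three events, $m_S\ge\eta$ and
$$T_\eta\le S\le\frac{12\,U(1)}{\delta\,a\gamma}.$$
By (9), this proves part (i). ∎

### B.4 Hitting time: the lower bound

Now assume only $\kappa\sqrt d\le1$. Use the clock with cutoff $r=\sqrt{2/(\delta d)}$, and take $d$ large enough that $r\le\eta$.

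At a point with $|m|<\eta$, put $M=\max(|m|,r)$, so that $d^{-1/2}\le M\le1$. Lemma 2 gives $\|\Delta\|_2\le3\kappa\sqrt d\,M$ and $|\mathbb E\Delta-\gamma b(m)|\le3\kappa^2dM$. With (6), we obtain
$$\mathbb E[m'^2-m^2]=2m\,\mathbb E\Delta+\mathbb E\Delta^2\le6a\gamma M^s+15\kappa^2dM^2 .$$
Since $dM^{2-s}\le D$, the right inequality of Lemma 3 and (7) yield
$$\mathbb E[U(m')-U(m)]\le3a\gamma+8\kappa^2D\le\nu,\qquad\text{where }\nu:=8a\gamma\,(1+\gamma/\gamma_c).$$

At the start, $U(x)\le x^2/(2r^s)$ and $\mathbb E\,m_0^2=1/d=\delta r^2/2$. Hence $\mathbb E\,U(m_0)\le\frac\delta2U(r)\le\frac\delta2U(\eta)$. Summing the one-step bound up to time $n\wedge T_\eta$ gives
$$U(\eta)\,\mathbb P(T_\eta\le n)\le\mathbb E\,U(m_{n\wedge T_\eta})\le\frac\delta2\,U(\eta)+n\nu .$$
Choose $n=\lfloor\delta U(\eta)/(2\nu)\rfloor$. Then with probability at least $1-\delta$,
$$T_\eta\ge n+1>\frac{\delta\,U(\eta)}{16\,a\gamma\,(1+\gamma/\gamma_c)} .$$
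By (9), this proves part (ii), after decreasing $c$ if necessary.

Finally, at $\gamma=c\gamma_c$ we have $\kappa d\le1$, so both parts apply. They give $T_\eta\asymp\tau/\gamma_c=K^2\Lambda D/a^2$ with probability at least $1-2\delta$, which is the last claim of Theorem 1. ∎
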